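# The Cost of One Hidden Layer: Near-Tight Width Bounds for ReLU Networks Answering Range COUNT and SUM Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

A range aggregate query (RAQ) can be answered approximately by a neural network that maps the query to its answer. Zeighami, Shahabi and Sharan bounded the size of such a network using the Lipschitz constant of the query function. Their construction has two hidden layers, while their synthetic experiment on the bound uses one. We determine what one hidden layer can achieve. Consider normalized COUNT or SUM queries on a fixed number $d\ge2$ of attributes, with error $\varepsilon$ in the $p$-norm, $2\le p\le\infty$. Over distributions with a Lipschitz query function and a density of 2-norm at most $\beta\in[2,\infty]$, the worst-case width of a ReLU network with one hidden layer is

$$\tilde\Theta\big(\min\{\beta/\varepsilon,\ \varepsilon^{-2d/(d+1)}\}\big).$$

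The Lipschitz bound $\rho\ge1$ affects only logarithmic factors. Two hidden layers need just $\tilde O(1/\varepsilon)$ weights, so on concentrated data the second layer gives a polynomial saving. Our lower bound allows arbitrary real weights and, for COUNT, holds with every attribute uniformly distributed. We also prove a polynomial separation for $1<p<2$. Whether one exists for $p=1$ remains open.

## 1 Introduction

RAQs ask for a statistic of the records inside a box, such as the number of location reports in a rectangle on a map. When approximate answers suffice, a system can replace the data by a *query model*, a network whose input is the box and whose output is the answer. The size of the network determines both storage and query time.

Zeighami, Shahabi and Sharan [1] developed this approach in NeuroSketch and supported it with a data distribution and query dependent (DQD) bound. If the normalized query function on $d$ attributes is $\rho$-Lipschitz, their network has size $\tilde O((\rho/\varepsilon)^{2d})$ and 1-norm error $\varepsilon$. They propose $\rho$, called LDQ, as a measure of difficulty. To test this on synthetic data, they train networks with one hidden layer on squared loss and search for the smallest width that reaches a given error.

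This raises two questions. How large must that width be, and which property of the data controls it? The usual lower bounds compare the size of a model with the number of distinguishable query functions [2, 3]. They cannot settle the matter, because $\tilde O(1/\varepsilon)$ bits describe any of these functions to error $\varepsilon$. Any further cost must come from the architecture.

We show that there is such a cost and find its exponent. For location data ($d=2$), one hidden layer needs about $\varepsilon^{-4/3}$ neurons in the worst case to reach root mean squared error $\varepsilon$. As $d$ grows, the exponent tends to 2, the exponent of random sampling.

Our contributions, all for COUNT and SUM with fixed $d\ge2$, are as follows.

- We determine the worst-case width up to logarithmic factors for $2\le p\le\infty$. It is governed by the 2-norm of the data density, and depends at most logarithmically on LDQ.
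- We prove the lower bound without restricting the weights. The proof constructs a test function that is exactly orthogonal to every neuron of a given network.
- Our upper bound reduces the exponent $2d$ of [1] to $2d/(d+1)$. It uses one layer fewer and holds in the $\infty$-norm, which [1] covers only for queries with at most three parameters.
- We separate one from two hidden layers polynomially for every $p>1$. For $p\ge2$ and $d\ge4$, a separation holds for every locally bounded activation function.

Sec. 2 defines the problem and Sec. 3 presents the bounds. Sec. 4 covers related work and Sec. 5 concludes. Appendix A contains the technical proofs.

## 2 Problem Definition

**Problem Setting.** A database $D$ consists of $n$ independent samples from a distribution $\chi$ on $[0,1]^d$, $d\ge2$. (Our $d$ is $\bar d$ in [1].) A query $\mathbf q=(\mathbf c,\mathbf r)$ selects the box $\prod_i[c_i,c_i+r_i)$. The query space is

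$$\mathcal Q=\{(\mathbf c,\mathbf r)\in[0,1]^{2d}: c_i+r_i\le1\text{ for all }i\}.$$

Let $w(x)=1$ for COUNT and $w(x)=x_1$ for SUM, so the first attribute is the measure attribute. Let $\mu$ be the measure $w\,d\chi$ on $[0,1)^d$. The *distribution query function* $f_\chi(\mathbf q)$ is the $\mu$-measure of the box. The *observed query function* $f_D$ uses the empirical distribution of $D$ in place of $\chi$. Both are therefore normalized by $n$. LDQ is the Lipschitz constant of $f_\chi$ with respect to the 1-norm.

**Neural Networks.** Let $\sigma(t)=\max(t,0)$. A *shallow network of width $N$* is a function

$$\hat f(\mathbf q)=a_0+\sum_{j=1}^Na_j\,\sigma(\mathbf v_j\cdot\mathbf q-b_j)$$

with arbitrary real parameters. Its forward pass takes $\Theta(N)$ arithmetic operations. A *ridge function* is $\phi(\mathbf v\cdot\mathbf q)$ for a locally bounded Borel function $\phi$.

**Problem 1.** Given a class of distributions, find the least $N$ such that every $\chi$ in the class has a shallow network of width $N$ with $\|f_\chi-\hat f\|_p\le\varepsilon$. The norm uses Lebesgue measure on $\mathcal Q$.

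**Notation.** Positive constants $c,C,\varepsilon_0$ may change between occurrences. They depend only on $d$, and also on $p$ when $p<2$. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\log(\rho/\varepsilon)$. We write $\mathbb B$ for the closed unit ball of $\mathbb R^d$, $\mathbb S$ for the unit sphere with uniform probability measure $d\theta$, and $\langle f,g\rangle=\int fg$.

## 3 Width Bound for Shallow Networks Answering RAQs

### 3.1 Bound Statement

#### 3.1.1 Incorporating Data Distribution

LDQ limits how much mass lies in a short range of one attribute. It says little about how the attributes concentrate jointly. To capture this, define the *density norm* of $\chi$ as $\|u\|_2$ if $\chi$ has a density $u$, and as $\infty$ otherwise. Its square is a normalized self-join size: it is the limit of $t^d\sum_{E}\chi(E)^2$, where $E$ ranges over the cells of a dyadic grid of side $1/t$.

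**Example 3.1.** Let $\chi$ be uniform on the $t$ diagonal cells of a grid of side $1/t$. Every attribute is uniform, so LDQ for COUNT is 1, as it is for independent uniform attributes. The density norm, however, is $t^{(d-1)/2}$ instead of 1.

Let $\mathcal X(\rho,\beta)$ be the class of distributions with LDQ at most $\rho$ and density norm at most $\beta$. Let $N_p(\varepsilon;\rho,\beta)$ be the answer to Problem 1 for this class.

#### 3.1.2 Theorem Statement

**Theorem 3.2 (Width Bound).** *Fix $d\ge2$ and either COUNT or SUM. Let $1\le\rho<\infty$, $2\le\beta\le\infty$ and $0<\varepsilon\le\varepsilon_0$.*

*(a) For $2\le p\le\infty$,*
$$N_p(\varepsilon;\rho,\beta)\ \ge\ c\min\Big\{\frac\beta\varepsilon,\ \varepsilon^{-\frac{2d}{d+1}}\Big\}.$$

*(b) For $1\le p\le\infty$,*
$$N_p(\varepsilon;\rho,\beta)\ \le\ C\min\Big\{\frac\beta\varepsilon\log^{d+\frac12}\frac\beta\varepsilon,\ \Big(\frac1\varepsilon\log^d\frac\rho\varepsilon\Big)^{\frac{2d}{d+1}}\Big\}.$$

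*(c) For $1<p<2$, $\ N_p(\varepsilon;\rho,\infty)\ge c\,\varepsilon^{-dp/(d+p-1)}$.*

*The distributions proving (a) and (c) depend on $\varepsilon$. They have LDQ at most 1 and, for COUNT, exactly uniform marginals.*

**Distribution Dependent Complexity.** For $p\ge2$, and up to logarithms, the worst-case width grows linearly with the density norm until $\beta$ reaches $\varepsilon^{-(d-1)/(d+1)}$. It then stays constant. The full cost already occurs at $\rho=1$.

**Depth Matters on Concentrated Data.** Two hidden layers always suffice with $\tilde O(1/\varepsilon)$ weights (Sec. 3.3). One layer achieves the same bound when $\beta=O(1)$. When $\beta$ is unrestricted, it is polynomially worse for every $p>1$, since $dp>d+p-1$.

**Larger Databases Do Not Remove the Cost.** The sampling bound of [1, Sec. 3.2.3] gives $\Pr[\|f_D-f_\chi\|_\infty>\varepsilon]\le C\varepsilon^{-2d}e^{-c\varepsilon^2n}$. Suppose $n\ge C\varepsilon^{-2}\log(1/(\varepsilon\delta))$. By the triangle inequality, the bounds of Theorem 3.2 then hold for $f_D$ with probability at least $1-\delta$, after a change of constants. The network may be chosen after seeing $D$.

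### 3.2 Bound Proof

#### 3.2.1 Analysis Framework

Let $F(x)=\mu\{y:y_i<x_i\text{ for all }i\}$. If LDQ is at most $\rho$, then the marginals of $\mu$ have densities at most $\rho$. Hence $F$ is $\rho$-Lipschitz on $\mathbb R^d$. Inclusion–exclusion gives

$$f_\chi(\mathbf c,\mathbf r)=\sum_{e\in\{0,1\}^d}(-1)^{d-|e|}F(c_1+e_1r_1,\dots,c_d+e_dr_d).\tag{1}$$

For the upper bound it is therefore enough to approximate $F$. For the lower bound we construct two distributions whose functions $F$ differ by a sum of small bumps, and show that this difference is hard to approximate.

#### 3.2.2 Bounding Width from Below

Let $r_0\le1/(12\sqrt d)$ be a constant, fixed in Appendix A.1. Divide $[-r_0,r_0]^d$ into $M^d$ cells of side $h=2r_0/M$, with centers $x^i$. A *slab* consists of the $M^{d-1}$ cells whose centers have a given value in a given coordinate. Fix a smooth, nonnegative, nonzero function $\psi$ supported in $(-\frac12,\frac12)^d$, and put $\psi_i(x)=\psi((x-x^i)/h)$.

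**Theorem 3.3.** *Let $1<p\le2$, let $M$ be a sufficiently large multiple of 4, and let $K\in[M,M^d]$. There are a set $I$ of cells, with at most $(2d+1)K/M$ in each slab, and signs $s_i$, such that $\Psi=\sum_{i\in I}s_i\psi_i$ satisfies*

$$\|\Psi-g\|_{L^p(\mathbb B)}\ge c\sqrt{K/M}\;M^{-(d-1)/p}$$

*whenever $g:\mathbb R^d\to\mathbb R$ is a shallow network of width at most $cM^d$, or a sum of at most $cM^{d-1}$ ridge functions.*

The case $K=M$ is the most important one: $O(M)$ bumps require $\Omega(M^d)$ neurons.

*Proof Sketch.* Identify the neuron $\sigma(\theta\cdot x-b)$ with the point $(\theta,b)$. To each even polynomial $P(\theta,b)$ of degree at most $M/4$ we attach a function $\nu_P$ on $\mathbb B$. It is orthogonal to every neuron at which $P$ vanishes. We find a polynomial $S$ for which $\nu_S$ correlates well with $\Psi$.

Given a network with at most $cM^d$ neurons, a dimension count yields a bounded polynomial $m$ that vanishes at all of them and is close to 1 on average. Then $\nu_{Sm}$ still correlates with $\Psi$. It is also orthogonal to the network, whatever the output weights are. Appendices A.1 and A.2 give the full proof.

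#### 3.2.3 Bounding Width from Above

**Theorem 3.4.** *Let $\chi\in\mathcal X(\rho,\beta)$, with $\rho,\beta,\varepsilon$ as in Theorem 3.2. Then $F$ can be approximated within $C\varepsilon$, uniformly on $[0,1]^d$, by a shallow network of width at most*

*(a) $C(\varepsilon^{-1}\log^d(\rho/\varepsilon))^{2d/(d+1)}$, and*

*(b) $C\beta\varepsilon^{-1}\log^{d+1/2}(\beta/\varepsilon)$ if $\beta<\infty$.*

*Proof Sketch.* For (a), a smoothed orthant is a signed mixture of halfspaces with polylogarithmic total weight. Discrepancy theory sparsifies the mixture. For (b), we regroup the Fourier series of $F$ into ridge functions of controlled variation. We round each one to a staircase with an independent random offset, so that the rounding errors largely cancel. Appendix A.3 gives the full proof.

#### 3.2.4 Completing the Proof

Theorem 3.2(b) follows from Theorem 3.4 and Eq. (1), after rescaling $\varepsilon$. We turn to (a) and (c). Since $\mathcal Q$ has measure less than 1, it suffices to treat $1<p\le2$.

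**Two Distributions.** Take $\Psi$ from Theorem 3.3 with $K\ge M^d/\beta^2$. Put $\tilde\Psi(x)=\Psi(4x-3\cdot\mathbf 1)$, and let $E\subset(\frac12,1)^d$ be the union of the cells of $I$ in these coordinates. Define

$$v=a\,\frac{M^d}{K}\,\mathbf 1_E,\qquad a=\frac1{2d(2d+1)}.$$

The cells have side at most $1/M$. By the slab condition, each one-dimensional marginal $v_i$ of $v$ is at most $1/(2d)$, and so is $\lambda=\int v$. Set

$$u_0=v+(1-\lambda)^{1-d}\prod_{i=1}^d(1-v_i(x_i)),\qquad u_1=u_0+\frac{a'}{Kw}\,\partial_1\cdots\partial_d\tilde\Psi.$$

Every marginal of $u_0$ equals 1. On $E$ we have $w\ge\frac12$ and $|\partial_1\cdots\partial_d\tilde\Psi|\le CM^d$, so a small constant $a'>0$ ensures $|u_1-u_0|\le v$. Integrating in $x_2$ shows that $\int u_1=1$. Thus $u_0,u_1$ are densities of distributions $\chi_0,\chi_1$.

Both densities are at most $2+2v\le2+\beta^2/2\le\beta^2$, so their 2-norms are at most $\beta$. The functions $wu_0$ and $wu_1$ have the same marginals, which are at most 1. Moving one query parameter by $t$ therefore adds mass at most $|t|$ to the box and removes mass at most $|t|$. Hence $\chi_0,\chi_1\in\mathcal X(1,\beta)$.

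**Reduction to Theorem 3.3.** Suppose both query functions have shallow networks of width $N$ and error at most $\varepsilon$. Let $\mathbf c\in[0,\frac12]^d$ and $x=\mathbf c+\mathbf r\in[\frac12,1]^d$. The function $\tilde\Psi$ vanishes at every corner of the box except possibly $x$, so

$$f_{\chi_1}(\mathbf c,\mathbf r)-f_{\chi_0}(\mathbf c,\mathbf r)=a'K^{-1}\tilde\Psi(x).$$

By Fubini's theorem, for some such $\mathbf c$ the difference of the two networks is within $C\varepsilon$ of this function in $L^p([\frac12,1]^d)$. As a function of $x$, the difference is a shallow network of width $2N$. Theorem 3.3 gives

$$2N\le cM^d\quad\Longrightarrow\quad\varepsilon\ge c_1(KM)^{-1/2}M^{-(d-1)/p}.\tag{2}$$

For (a), take $p=2$ and $K=\max\{M,M^d/\beta^2\}$. The last expression in (2) becomes $c_1\min\{M^{-(d+1)/2},\beta M^{-d}\}$. For (c), take $K=M$, which gives $c_1M^{-(d+p-1)/p}$.

In each case, let $M$ be the largest multiple of 4 for which this expression exceeds $\varepsilon$. This $M$ is sufficiently large when $\varepsilon\le\varepsilon_0$. Then (2) forces $2N>cM^d$, and $M^d$ has the order claimed. ∎

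### 3.3 Other Model Choices

#### 3.3.1 Two Hidden Layers

The following comparison is a direct consequence of a known discrepancy bound and the g-units of [1].

**Proposition 3.5.** *If LDQ is finite and $\varepsilon\le\varepsilon_0$, a ReLU network with two hidden layers and $O(\varepsilon^{-1}\log^{d-1/2}(1/\varepsilon))$ nonzero weights approximates $f_\chi$ with $\infty$-norm error $\varepsilon$.*

*Proof.* For every Borel probability measure on $[0,1]^d$ and every $N\ge2$, there are $N$ points whose empirical measure matches it within $CN^{-1}\log^{d-1/2}N$ on all boxes anchored at the origin [4]. Apply this to the normalization of $\mu$. For each point $y$, use the unit

$$\sigma\Big(1-\delta^{-1}\sum_i\sigma(y_i+\delta-x_i)\Big).$$

It lies between the indicators of $y\le x-\delta\mathbf 1$ and $y<x$. The average of these units, multiplied by the mass of $\mu$, approximates $F$ within $CN^{-1}\log^{d-1/2}N+d\rho\delta$. Take $\delta$ small and apply Eq. (1). ∎

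Rounding the points and the total mass gives the $\tilde O(1/\varepsilon)$-bit description mentioned in Sec. 1.

#### 3.3.2 Other Activation Functions

**Corollary 3.6.** *Let $2\le p\le\infty$ and $\varepsilon\le\varepsilon_0$. For some $\chi\in\mathcal X(1,\infty)$, every sum of ridge functions within $\varepsilon$ of $f_\chi$ in the $p$-norm has at least $c\,\varepsilon^{-2(d-1)/(d+1)}$ terms.*

*Proof.* Repeat Sec. 3.2.4 with $p=2$ and $K=M$, using the ridge function case of Theorem 3.3. The hypothesis of (2) becomes $2N\le cM^{d-1}$. ∎

This exponent exceeds 1 when $d\ge4$. In those dimensions the separation persists even if every neuron learns its own activation function.

## 4 Related Work

**Answering RAQs.** The closest work is NeuroSketch [1], from which we take the query model, LDQ and the sampling bound. Zeighami and Shahabi [2] later proved lower bounds on the number of bits in learned models for counting and summation. Wei and Yi [3] studied the bit complexity of approximate range counting in the plane. Such bounds apply to all architectures, so they do not distinguish one hidden layer from two.

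**Neural Network Approximation.** General results for shallow networks [5] give width $O((\rho/\varepsilon)^d)$ for a $\rho$-Lipschitz function such as $F$. Makovoz [6] obtained the exponent $2d/(d+1)$ for mixtures of halfspaces, and Ma, Siegel and Xu [7] sharpened his bound using discrepancy theory [8]. Representing smooth functions as mixtures of neurons by Radon inversion is also standard [5]. Theorem 3.4(a) combines these tools with a dyadic decomposition of an orthant. The equally spaced slopes in Theorem 3.4(b) follow the linogram idea from tomography [9].

Our main contribution is the matching lower bound. The sharp lower bounds of Siegel and Xu [10] for mixtures of neurons restrict the output weights. Bounds without that restriction are usually obtained from VC dimension, as surveyed in [5]. Both approaches need a large class of targets, whereas query functions form a small class.

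Oskolkov [11] linked lower bounds for ridge approximation to quadrature, and Konovalov, Leviatan and Maiorov [12] proved such bounds for radial functions. These are the closest precedents for our method. They count directions, while the sharp width also requires counting offsets. Lemma A.1 uses the moment conditions in Helgason's range theorem for the Radon transform [13]. Lemma A.3 is a relative of the rank arguments for quadrature by Vybíral [14] and Krieg and Vybíral [15].

**Depth Separation.** Eldan and Shamir [16] and, more recently, Safran [17] prove separations that are exponential in a growing input dimension. We fix the dimension and determine the dependence on accuracy.

## 5 Conclusion

For COUNT and SUM queries in fixed dimension $d\ge2$ and $2\le p\le\infty$, we determined the worst-case width of one ReLU layer up to logarithmic factors. It depends on how concentrated the joint distribution is, and it can be polynomially larger than the size of a network with two hidden layers.

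Our bounds do not match for $p<2$. In the 1-norm, the main norm of [1], we improve the upper bound but prove no separation. The exact logarithmic factors are also open. Our upper bounds assert that networks exist, and do not show that training finds them.

## A Proofs

### A.1 Proof of Theorem 3.3

Let $Z=\mathbb S\times[-1,1]$, with norms taken with respect to $d\theta\,db$. A polynomial $P(\theta,b)$ is *even* if $P(-\theta,-b)=P(\theta,b)$. Degree means total degree. Throughout, $M$ is a sufficiently large multiple of 4. We state four lemmas, deduce the theorem, and prove the lemmas in Sec. A.2.

**Lemma A.1 (Test Functions).** *There is a linear map $P\mapsto\nu_P$, from even polynomials of degree at most $M/4$ to continuous functions supported in $\mathbb B$, with the following properties.*

*(a) $\nu_P$ is orthogonal to constants. It is orthogonal to $\sigma(\theta\cdot x-b)$ if $|b|\ge1$ or $P(\theta,b)=0$. If $P(\theta,\cdot)\equiv0$, it is orthogonal to every ridge function with direction $\theta$.*

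*(b) $\|\nu_P\|_q\le C_qM^{-(d-1)/q}\|P\|_q$ for $2\le q<\infty$.*

Let $\gamma\le1/28$ be a positive constant, and let $L$ be an odd integer in $[\gamma M/2,\gamma M]$. With $T_j$ denoting the Chebyshev polynomials, put

$$J(t)=\Big(\frac{T_L(t/2)}{Lt/2}\Big)^2.$$

This is an even polynomial of degree less than $2L$. It satisfies $J(0)=1$ and $0\le J(t)\le\min\{1,4/(Lt)^2\}$ on $[-2,2]$.

**Lemma A.2 (Peaks).** *The constant $\gamma=\gamma(d)$ can be chosen so that the following holds. For every $|x|\le\gamma/12$ there is an even polynomial $S_x$ of degree at most $3L$ with*

$$|S_x(\theta,b)|\le2J(b-\theta\cdot x)\ \text{ on }Z,\qquad \nu_{S_x}(y)\ge c\ \text{ for }|y-x|\le\gamma/M.$$

Fix this $\gamma$ and set $r_0=\gamma/(12\sqrt d)$.

**Lemma A.3 (Mask).** *For any $N$ points of $Z$, there is an even polynomial $m$ of degree at most $4L$ that vanishes at these points and satisfies $0\le m\le2$ on $Z$ and*

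$$\|1-m\|_4^4\le C(N/L^d+L^{-1/2}).$$

*For any $N$ points of $\mathbb S$, the same holds with $m$ depending only on $\theta$ and with the bound $CN/L^{d-1}$.*

**Lemma A.4 (Placement).** *Let $K\in[M,M^d]$ and $4\le q<\infty$. There are a set $I$ with at most $(2d+1)K/M$ cells in each slab, and signs $s_i$, such that $\Psi=\sum_{I}s_i\psi_i$ and $S=\sum_Is_iS_{x^i}$ satisfy*

$$\langle\Psi,\nu_S\rangle\ge cKM^{-d},\qquad\|\Psi\|_2^2\le CKM^{-d},\qquad\|S\|_q\le C_q\sqrt{K/M}.$$

To prove the theorem, let $p'=p/(p-1)$ and apply Lemma A.4 with $q=\max\{4,p'\}$. This fixes $\Psi$ and $S$ independently of $g$.

If $g$ is a shallow network, write its nonconstant neurons as multiples of $\sigma(\theta_j\cdot x-b_j)$ with $\theta_j\in\mathbb S$. Apply Lemma A.3 to the points $(\theta_j,b_j)$ with $|b_j|<1$. If $g$ is a sum of ridge functions, apply it to their directions. The product $Sm$ is even and has degree at most $7L\le M/4$. Lemma A.1(a) gives $\langle g,\nu_{Sm}\rangle=0$.

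By Lemma A.1(b) and Hölder's inequality,

$$|\langle\Psi,\nu_{S(1-m)}\rangle|\le C\|\Psi\|_2\,M^{-(d-1)/2}\|S\|_4\|1-m\|_4\le CKM^{-d}\|1-m\|_4.$$

When the constant limiting the size of $g$ is small and $M$ is large, this is at most half the lower bound on $\langle\Psi,\nu_S\rangle$. Therefore

$$cKM^{-d}\le\langle\Psi-g,\nu_{Sm}\rangle\le\|\Psi-g\|_{L^p(\mathbb B)}\cdot CM^{-(d-1)/p'}\sqrt{K/M}.$$

Rearranging proves the theorem. ∎

### A.2 Proof of Technical Lemmas for Theorem 3.3

Put $\ell=d+1$ and

$$\Gamma(b)=(1-b^2)_+^{2\ell+1/2}\,T_M(b).$$

This is an even function in $C^{2\ell}(\mathbb R)$. Since $4$ divides $M$, we have $T_M(b)=\cos(M\arcsin b)$ on $[-1,1]$.

We use Bernstein's inequality [18, Ch. 8]: a polynomial $Q$ of degree at most $k$ satisfies $\|(1-b^2)^{j/2}Q^{(j)}\|_q\le C_{j,q}k^j\|Q\|_q$ on $[-1,1]$, for $1\le q\le\infty$. Applying it to $T_MQ$ and using Leibniz's rule gives

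$$\|(\Gamma Q)^{(j)}\|_{L^q(\mathbb R)}\le C_qM^j\|Q\|_{L^q[-1,1]}\qquad(\deg Q\le M,\ 0\le j\le2\ell).\tag{3}$$

Our Fourier convention is $\widehat G(\tau)=\int G(b)e^{-i\tau b}db$. Define $\kappa$ by $\widehat\kappa(\tau)=|\tau|^{d+1}(1+\tau^2)^{-\ell}$. Both $\widehat\kappa$ and its derivative are square integrable, so $\kappa\in L^1$. Let $\kappa_M(b)=M\kappa(Mb)$ and

$$\mathcal HG=\kappa_M*(1-M^{-2}\partial_b^2)^\ell G.$$

The operator $\mathcal H$ multiplies $e^{i\tau b}$ by $|\tau/M|^{d+1}$.

#### A.2.1 Proof of Test Functions Lemma A.1

Let $\zeta(\theta,b)=\Gamma(b)P(\theta,b)$ and define

$$\nu_P(x)=\int_{\mathbb S}(\mathcal H\zeta)(\theta,\theta\cdot x)\,d\theta,$$

where $\mathcal H$ acts in the variable $b$.

**Norm Bound.** For a function $G$ on $\mathbb S\times\mathbb R$, let $\mathcal BG(x)=\int(\kappa_M*G)(\theta,\theta\cdot x)\,d\theta$. Clearly $\|\mathcal BG\|_\infty\le\|\kappa\|_1\|G\|_\infty$. Replacing $G$ by its even part leaves $\mathcal BG$ unchanged. For even $G$, Fourier inversion in $b$ and polar coordinates give

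$$\widehat{\mathcal BG}(\tau\theta)=C_0|\tau|^{1-d}\,\widehat\kappa(\tau/M)\,\widehat G(\theta,\tau),\tag{4}$$

where $C_0>0$ depends only on $d$. Since $\widehat\kappa(\tau)^2\le|\tau|^{d-1}$, Plancherel's theorem yields

$$\|\mathcal BG\|_2^2=C\iint|\tau|^{1-d}\,\widehat\kappa(\tau/M)^2|\widehat G(\theta,\tau)|^2\,d\tau\,d\theta\le CM^{1-d}\|G\|_2^2.$$

By Riesz–Thorin interpolation, $\|\mathcal BG\|_q\le CM^{-(d-1)/q}\|G\|_q$ for $q\ge2$. Take $G=(1-M^{-2}\partial_b^2)^\ell\zeta$ and apply (3) for each $\theta$. This proves (b). For this $G$, Eq. (4) reads

$$\widehat{\nu_P}(\tau\theta)=C_0M^{-d-1}\tau^2\,\widehat\zeta(\theta,\tau).\tag{5}$$

This transform is integrable on $\mathbb R^d$, so $\nu_P$ is continuous.

**Support.** Write $P=\sum_\alpha\theta^\alpha P_\alpha(b)$, where $P_\alpha$ has the parity of $|\alpha|$. By Chebyshev orthogonality, $\Gamma$ is orthogonal to all polynomials of degree less than $M-4\ell-2$. Hence the moments of $\Gamma P_\alpha$ of order less than $|\alpha|$ vanish. Together with parity, this gives

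$$\widehat{\Gamma P_\alpha}(\tau)=\tau^{|\alpha|}E_\alpha(\tau^2),$$

where $E_\alpha$ is entire and $E_\alpha(\tau^2)e^{-|\operatorname{Im}\tau|}$ is bounded on $\mathbb C$. By (5),

$$\widehat{\nu_P}(\omega)=C_0M^{-d-1}(\omega\cdot\omega)\sum_\alpha\omega^\alpha E_\alpha(\omega\cdot\omega).$$

This extends to an entire function on $\mathbb C^d$, with $\omega\cdot\omega=\sum_j\omega_j^2$. If $\tau^2=\omega\cdot\omega$, then

$$2(\operatorname{Im}\tau)^2=|\tau^2|-\operatorname{Re}\tau^2\le2|\operatorname{Im}\omega|^2.$$

Thus $|\widehat{\nu_P}(\omega)|$ is at most a polynomial in $|\omega|$ times $e^{|\operatorname{Im}\omega|}$. The Paley–Wiener–Schwartz theorem shows that $\nu_P$ is supported in $\mathbb B$.

**Orthogonality.** By (5) and the Fourier slice theorem, the integral of $\nu_P$ over the hyperplane $\theta\cdot x=t$ is $-C_0M^{-d-1}\partial_t^2\zeta(\theta,t)$. This proves the claims about constants and ridge functions. Two integrations by parts give

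$$\int\nu_P(x)\,\sigma(\theta\cdot x-b)\,dx=-C_0M^{-d-1}\,\Gamma(b)P(\theta,b)$$

for all real $b$, which completes (a). ∎

#### A.2.2 Proof of Peaks Lemma A.2

Constants in this proof do not depend on $\gamma$.

**Construction.** Let $A$ be the Taylor polynomial of $T_M$ at 0 of order $L$. It is even. The Chebyshev differential equation gives $T_M^{(j+2)}(0)=(j^2-M^2)T_M^{(j)}(0)$, and hence $|T_M^{(j)}(0)|\le M^j$. For $|t|\le\gamma/12$ we have $M|t|\le L/6$, so

$$|A(t)-T_M(t)|\le\sum_{j>L}(eM|t|/j)^j\le2^{-L}.$$

Define $S_x(\theta,b)=A(\theta\cdot x)J(b-\theta\cdot x)$. Its parity, degree and pointwise bound are as required.

**Locality of $\mathcal H$.** Given $\eta>0$, write $\kappa$ as a smooth compactly supported function plus a remainder of $L^1$ norm at most $\eta$. In the first part, move the derivatives in $\mathcal H$ onto the kernel. If $\|G^{(j)}\|_\infty\le CM^j$ for $j\le2\ell$, we obtain

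$$|\mathcal HG(t)|\le C\eta+C_\eta\sup_{|b-t|\le C_\eta/M}|G(b)|.\tag{6}$$

**Comparison with a Cosine.** Fix $\theta$, and put $t_0=\theta\cdot x$ and $t=\theta\cdot y$. Consider

$$G_1(b)=\Gamma(b)J(b-t_0),\qquad G_0(b)=\cos\big(M\arcsin t_0+M(b-t_0)\big).$$

Both satisfy the derivative bounds needed for (6), the first by (3). Also, $\mathcal HG_0=G_0$.

For $b$ in the window of (6) and large $M$, we have $|b|\le\gamma$ and $|b-t_0|\le(C_\eta+1)/M$. On this window:

- The factor $(1-b^2)^{2\ell+1/2}$ differs from 1 by at most $C\gamma^2$.
- Bernstein's inequality on $[-2,2]$ gives $|J(b-t_0)-1|\le CL|b-t_0|$.
- The phase $M\arcsin b$ differs from the phase of $G_0$ by at most $C\gamma^2M|b-t_0|$.

Hence $|G_1-G_0|\le C'_\eta\gamma$ there. Moreover, $|G_0(t)-T_M(t_0)|\le M|t-t_0|\le\gamma$. Apply (6) to $G_1-G_0$, multiply by $A(t_0)$ and integrate over $\theta$. This gives

$$\Big|\nu_{S_x}(y)-\int T_M(\theta\cdot x)^2d\theta\Big|\le C\eta+C''_\eta\gamma+2^{-L}.\tag{7}$$

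**Main Term.** The integral in (7) equals 1 if $x=0$. Otherwise, the density of $\theta\cdot x/|x|$ is at least $c$ on $[0,\frac12]$. On that interval, the function $z(s)=M\arcsin(|x|s)$ has derivative at most $2M|x|$ and reaches at least $M|x|/2$. Since $\int_0^V\cos^2z\,dz\ge V/4$ for all $V\ge0$, we get $\int_0^{1/2}T_M(|x|s)^2ds\ge1/16$.

The integral in (7) is therefore at least a positive constant depending only on $d$. Choose $\eta$ small, then $\gamma$ small, and then $M$ large. ∎

#### A.2.3 Proof of Mask Lemma A.3

Give $Z$ the probability measure $d\varpi=d\theta\,db/(\pi\sqrt{1-b^2})$. Let $\Pi$ be the space of restrictions to $\mathbb S$ of polynomials of degree at most $L$. Let $V=\Pi\otimes\operatorname{span}\{T_0,\dots,T_L\}$, so $\dim V\ge cL^d$.

For a subspace $U\subseteq V$, let $k_U$ be the sum of the squares of an orthonormal basis of $U$. It does not depend on the basis, and it satisfies $0\le k_U\le k_V$ and $\int k_U\,d\varpi=\dim U$. Rotation invariance of $\Pi$ and the identity $2T_j^2=1+T_{2j}$ give

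$$\frac{k_V}{\dim V}=1+\frac1{L+1}\sum_{j=1}^LT_{2j}(b).$$

This function is at most 2, and it is within $L^{-1/2}$ of 1 in $L^2(\varpi)$.

Let $U$ consist of the members of $V$ that vanish at the given points and their negatives. Its codimension is at most $2N$. Put $m=k_U/\dim V$. Then $m$ has degree at most $4L$, vanishes at the points, and lies in $[0,2]$. It is even, because $U$ and $\varpi$ are invariant under negation. Finally,

$$\int|1-m|\,d\varpi\le L^{-1/2}+2N/\dim V.$$

Since $|1-m|\le1$ and $d\theta\,db\le\pi\,d\varpi$, the first claim follows. For the second, use $V=\Pi$, for which $k_V=\dim V\ge cL^{d-1}$. ∎

#### A.2.4 Proof of Placement Lemma A.4

Mark each cell independently with probability $K/M^d$. Put a marked cell in $I$ if at most $2dK/M$ other marked cells share a slab with it. Markov's inequality gives $\mathbb E|I|\ge K/2$.

Every slab contains at most $1+2dK/M\le(2d+1)K/M$ cells of $I$. Thus $|I|\le(2d+1)K$ and $\|\Psi\|_2^2\le CKM^{-d}$ for every outcome. Choose the signs uniformly and independently.

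**Moments of $S$.** Fix $(\theta,b)\in Z$ and let $W=\sum_{i\text{ marked}}J(b-\theta\cdot x^i)$. Some coordinate of $\theta$ has magnitude at least $d^{-1/2}$. Along any row of cells in that direction, the arguments of $J$ form an arithmetic progression with gap at least $h/\sqrt d\ge c/L$. The sum of $J$ over the row is therefore at most $C$. There are $M^{d-1}$ rows, so $\mathbb EW\le CK/M$.

The variable $WM/K$ is a sum of independent terms in $[0,1]$. Hence $\mathbb Ee^{WM/K}\le\exp((e-1)\mathbb E[WM/K])\le C$. Since $\sum_IS_{x^i}^2\le4W$, Khintchine's inequality and integration over $Z$ give

$$\mathbb E\|S\|_t^t\le C_t(K/M)^{t/2}\qquad(2\le t<\infty).\tag{8}$$

**Correlation.** Let $X=\langle\Psi,\nu_S\rangle$. Every point of cell $i$ is within $\gamma/M$ of $x^i$, so Lemma A.2 gives

$$\mathbb EX=\mathbb E\sum_{i\in I}\langle\psi_i,\nu_{S_{x^i}}\rangle\ge cKM^{-d}.$$

Lemma A.1(b) and (8) give

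$$\mathbb EX^2\le CKM^{-d}\cdot M^{1-d}\cdot K/M=C(KM^{-d})^2.$$

By the Paley–Zygmund inequality applied to $\max(X,0)$, the event $X\ge\mathbb EX/2$ has probability at least some constant $c_2>0$. By (8) and Markov's inequality, $\|S\|_q>C_q\sqrt{K/M}$ has probability less than $c_2$ when $C_q$ is large. Some outcome therefore satisfies all the requirements. ∎

### A.3 Proof of Theorem 3.4

Let $\Omega=[-\frac14,\frac54]^d$. A *step* is the indicator of a halfspace. It suffices to approximate $F$ on $\Omega$, outside finitely many hyperplanes, by a constant plus a linear combination of $N$ steps.

To see this, choose a short vector $z$ parallel to none of these hyperplanes or step boundaries. Average the approximation over the segment from $x$ to $x+z$. Each step becomes a ramp, which is a difference of two ReLUs. On $[0,1]^d$, the error increases by at most $\rho\|z\|_1\le\varepsilon$.

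#### A.3.1 Proof of Part (a)

**Smoothing.** Fix a smooth nondecreasing $\Phi$ that is 0 on $(-\infty,0]$ and 1 on $[1,\infty)$. Let $j_0=\lceil\log_2(d\rho/\varepsilon)\rceil$ and

$$F^*(x)=\int\prod_i\Phi(2^{j_0}(x_i-y_i))\,d\mu(y).$$

Then $F(x-2^{-j_0}\mathbf 1)\le F^*(x)\le F(x)$, so $|F-F^*|\le\varepsilon$.

Let $\phi_0\in C_c^\infty$ equal $\Phi$ on $[-2,2]$, and let $\phi_1(t)=\Phi(t)-\Phi(t/2)$, which is also in $C_c^\infty$. For $|t|\le2$,

$$\Phi(2^{j_0}t)=\phi_0(t)+\sum_{j=1}^{j_0}\phi_1(2^jt).$$

Thus, on $\Omega$, $F^*$ is a mixture of translates and coordinatewise dilates of $2^d$ fixed functions in $C_c^\infty(\mathbb R^d)$. The total weight is at most $(j_0+1)^d$.

**Passing to Halfspaces.** For each of these fixed functions $\varphi$, Fourier inversion in polar coordinates gives

$$\varphi(x)=\int_{\mathbb S}H_\theta(\theta\cdot x)\,d\theta,\qquad H_\theta(t)=C\int_{\mathbb R}|\tau|^{d-1}\widehat\varphi(\tau\theta)e^{i\tau t}d\tau.$$

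The function $\tau|\tau|^{d-1}\widehat\varphi(\tau\theta)$ and its derivative are bounded in $L^2(\mathbb R)$, uniformly in $\theta$. Hence $\|H_\theta'\|_1\le C$. Since $H_\theta$ vanishes at infinity,

$$\varphi(x)=\iint H_\theta'(b)\,\mathbf 1[\theta\cdot x\ge b]\,db\,d\theta\qquad\text{for all }x\in\mathbb R^d.$$

Translations and dilations map halfspaces to halfspaces. So $F^*$ is, on $\Omega$, a signed mixture of steps with total weight at most $C(j_0+1)^d$.

**Sparsifying.** Almost every step in the mixture can be written as $\mathbf 1[\pm x_1+s\cdot(x_2,\dots,x_d)\ge b]$, with $(s,b)\in\mathbb R^d$. Split the mixture into four positive measures on $\mathbb R^d$, according to this sign and the sign of the weight. In each part, the steps active at a given $x$ form a halfspace of $\mathbb R^d$.

Matoušek's theorem [8] implies that every probability measure on $\mathbb R^d$ is matched within $\eta$, on all halfspaces, by a measure with $O(\eta^{-2d/(d+1)})$ atoms. (The statement for finite sets extends to measures by first taking a large random sample.) Apply this to the normalization of each part, with $\eta=\varepsilon/(j_0+1)^d$. ∎

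#### A.3.2 Proof of Part (b)

For an integer vector $k$, write $[k]=\prod_i(1+|k_i|)$. Fix a smooth cutoff $\phi$ that equals 1 on $[-\frac14,\frac54]$ and is supported in $(-\frac32,\frac32)$.

**Fourier Expansion.** For $e\in\{0,1\}^d$, the derivative $\partial^eF$ is an integral of the density of $\mu$ over the undifferentiated variables. Its $L^2$ norm on $[-\frac32,\frac32]^d$ is at most $C\beta$. The Fourier coefficients $F_\omega$ of $F\prod_i\phi(x_i)$ on $[-\pi,\pi]^d$ therefore satisfy

$$\sum_\omega[\omega]^2|F_\omega|^2\le C\beta^2.$$

Let $T$ be the least power of two above $(\beta/\varepsilon)^3$. By Cauchy–Schwarz, discarding the terms with $\|\omega\|_\infty\ge T$ costs at most $C\beta T^{-1/2}$ uniformly.

Group the remaining nonzero frequencies by the first index $i$ maximizing $|\omega_i|$, and by the power of two $R$ with $R\le|\omega_i|<2R$. There are $O(\log T)$ groups. Each is symmetric under negation, so its sum is real. For a group $G$, let $\beta_G^2=\sum_{\omega\in G}[\omega]^2|F_\omega|^2$.

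**Regrouping into Ridge Functions.** Consider a group with $i=1$; the others are symmetric. Write $x=(x_1,y)$. The sum over the group is

$$\sum_{R\le|\xi|<2R}e^{i\xi x_1}H_\xi(y),$$

where $H_\xi$ is a trigonometric polynomial of degree less than $2R$ in each variable. Expand $H_\xi(y)\prod_j\phi(y_j)$ in a Fourier series on the centered cube of side $2\pi R/|\xi|\in(\pi,2\pi]$, which contains its support. The series has the form $\sum_{k\in\mathbb Z^{d-1}}a_{\xi,k}e^{i\xi k\cdot y/R}$. Put

$$g_k(t)=\operatorname{Re}\sum_\xi a_{\xi,k}e^{i\xi t},\qquad V_k=(R+\|k\|_1)\Big(\sum_\xi|a_{\xi,k}|^2\Big)^{1/2}.$$

Apply Parseval's identity and Leibniz's rule to the derivatives $\partial^e$ and $\partial_j\partial^e$, $e\in\{0,1\}^{d-1}$, of the function just expanded. The frequency spacing $|\xi|/R$ lies in $[1,2)$. The extra derivative $\partial_j$ costs a factor of at most $CR$ in $L^2$. Since $R\le|\xi|$, this gives

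$$\sum_k[k]^2V_k^2\le C\beta_G^2.\tag{9}$$

On $\Omega$, the sum over the group equals $\sum_kg_k(x_1+k\cdot y/R)$. Cauchy–Schwarz gives three bounds on the $k$-th term:

- Its magnitude is at most $CV_k$, so the series converges absolutely by (9).
- Its Lipschitz constant in $x$ is at most $C\sqrt T\,V_k$.
- The total variation of $g_k$ over the range of its argument is at most $CV_k$. Indeed, this range meets $O(1+\|k\|_1/R)$ periods, and each contributes at most $CR(\sum_\xi|a_{\xi,k}|^2)^{1/2}$.

By (9), discarding $\|k\|_\infty>T$ in all groups costs at most $C\beta\sqrt{\log T/T}$. Index the remaining terms of all groups by $j$, and let $\lambda_j=1/[k]$ for the corresponding $k$. Together with the constant $F_0$, these terms approximate $F$ within $C\varepsilon$ on $\Omega$. They satisfy

$$\Lambda:=\sum_j\lambda_j\le C\log^dT,\qquad\sum_jV_j\lambda_j^{-1/2}\le C\beta\sqrt\Lambda,\tag{10}$$

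where the second bound follows from (9) and Cauchy–Schwarz.

**Random Rounding.** Let $\Delta_j=\Delta\sqrt{\lambda_j}$, and take independent uniform variables $U_j\in[0,1)$. Replace $g_j$ by the staircase $\Delta_j\lfloor g_j/\Delta_j+U_j\rfloor$. On each monotone piece of $g_j$, the expected number of jumps is the variation divided by $\Delta_j$. By (10), the expected total number of steps is at most $C\beta\sqrt\Lambda/\Delta$.

For fixed real numbers $t_j$, the sum $\sum_j\Delta_j\lfloor t_j/\Delta_j+U_j\rfloor$ has mean $\sum_jt_j$. Its terms are independent and lie in intervals of lengths $\Delta_j$. By Hoeffding's inequality, it deviates from its mean by more than $\varepsilon$ with probability at most $2\exp(-2\varepsilon^2/(\Delta^2\Lambda))$.

The Lipschitz bounds and (10) let us divide $\Omega$ into at most $T^C$ cubes, on each of which the oscillations of the ridge functions sum to at most $\varepsilon$. On each cube, apply the deviation bound twice: once with $t_j$ the minimum of the $j$-th ridge function, and once with its maximum. Rounding is monotone. So if neither sum deviates, the total rounding error is at most $2\varepsilon$ throughout the cube.

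Choose $\Delta=c\,\varepsilon/\sqrt{\Lambda\log T}$. By a union bound, this error bound holds on all cubes with probability greater than $1/2$. By Markov's inequality, some such outcome has at most

$$C\beta\Lambda\sqrt{\log T}/\varepsilon\le C\beta\varepsilon^{-1}\log^{d+1/2}(\beta/\varepsilon)$$

steps. ∎
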